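\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\Opt}{\texttt{Opt}}
\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\Cvg}{\textit{Cvg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Reasoning Layers\\ Is Set by Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning layer runs an iterative algorithm on an energy or an update rule supplied by a neural module. We determine the worst-case statistical cost of such a layer for arbitrary smooth convex energies and arbitrary contractive recurrent cells. One formula gives the metric entropy of the end-to-end model in terms of that of the module, at every depth $k$ and condition number $\kappa$, with upper and lower bounds that agree up to logarithmic factors. For a module of statistical dimension $p$ and $n$ samples, the generalization gap is of order $\min\{k,\kappa\}^{1/4}\sqrt{p/n}$ for unrolled gradient descent and $\min\{k,\kappa\}^{1/2}\sqrt{p/n}$ for a recurrent layer. An exact minimization layer has sample complexity of order $p\sqrt\kappa$, and no choice of solver or learning rule improves this. Thus the optimal iteration count of convex optimization is also a sample complexity, even for layers that do not use acceleration.
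\end{abstract}

\section{Introduction}

Many deep models contain a layer that solves a problem posed by the layers below it, such as a convex program, a relaxed satisfiability instance or a fixed-point equation \cite{optnet,satnet,deq}. Chen, Zhang, Reisinger and Song \cite{chen} began a learning theory for these hybrid models. They asked how the choice of algorithm and its depth affect generalization, and what is gained over a recurrent neural network (RNN). They proved upper bounds for unconstrained quadratic energies and left more general reasoning tasks open.

The quadratic case avoids the main difficulty. There the network is evaluated once, and the algorithm post-processes the resulting matrix. For a general energy, the network is evaluated again at every iterate, and the iterate depends on the network. Each step can then expose a new part of the module. This leads to the question:
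\begin{quote}\it
By how much can a reasoning layer multiply the statistical complexity of the neural module that drives it?
\end{quote}

\paragraph{Summary of results.}
Let $K=\min\{k,\kappa\}$, where $k$ is the depth and $\kappa$ the condition number. Put $T=\sqrt K$ for gradient descent (GD) on a convex energy, and $T=K$ for a contractive RNN. With $H$ denoting uniform metric entropy, we prove that in the worst case, and up to logarithmic factors,
\begin{equation}\label{eq:law}
H(\text{model},\varepsilon)\;\approx\;\max_{1\le t\le T}\;t\cdot H\big(\text{module},\,\varepsilon\sqrt t/K\big).
\end{equation}
\begin{itemize}
\item \textbf{Relation to algorithm properties.} Two quantities enter: the stability $K$ of the layer, and the number $T$ of rounds of queries needed to reproduce its output. For an exact minimization layer, $T=\sqrt\kappa$ is the first-order oracle complexity.
\item \textbf{Which algorithm?} At scales above its optimization error, every solver has the complexity of the exact minimizer, however unstable the solver is. No solver that attains constant relative accuracy escapes the lower bound.
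\item \textbf{What depth?} For modules of dimension $p$, the worst-case gap of GD grows like $k^{1/4}$ and stops growing at $k=\kappa$. This is tight up to one logarithm.
\item \textbf{What if RNN?} At equal module entropy, stability and convergence rate, an RNN can need $pK$ samples where an energy layer needs about $p\sqrt K$. The advantage disappears when the module's entropy exponent exceeds $2$.
\end{itemize}

\paragraph{Contributions and limitations.}
To our knowledge, these are the first matching upper and lower bounds for reasoning layers with general convex energies. The upper bound allows constraints, does not require the energy to be identifiable, and has no explicit dependence on the dimension. The lower bound applies to every learning rule. It is a worst case over modules of a given entropy, so a particular architecture may do better. We do not treat non-convex energies, and we do not characterize accelerated layers that are stopped before they converge.

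\paragraph{Related theoretical works.}
Bounds for unrolled and implicit networks \cite{behboodi,pabbaraju,fung} use perturbation bounds in parameter space, and \cite{chen} covers the module in supremum norm. We need only covers on finite samples. These remain small for norm-bounded networks of large width \cite{bft} and for classes of finite pseudo-dimension, where supremum-norm covers can be much larger or infinite. For discrete autoregressive generation, the end-to-end sample complexity can be linear in the number of steps \cite{joshi,hanneke}. Our results show what contraction and convexity change in a continuous counterpart of that model.

Several of our tools come from earlier work. Describing a function by a short unbiased random code is due to Daniely and Granot \cite{adl}. Daniely and Katzhendler \cite{dk} build such codes from covers by randomized telescoping, as in \cite{rhee}. Paing and Jacot \cite{paing} study an analogous trade-off between gradient accuracy and iteration count for computing cost. Our solver for GD adapts accelerated schemes for variational inequalities \cite{clo} to a whole trajectory, in the spirit of parallel-in-time methods \cite{araujo}. The lower bound starts from Nemirovski's max function \cite{nemirovski}, its smoothing \cite{guzman} and the zero-chain principle \cite{carmon}. What we add is the passage in both directions between query complexity and statistical complexity.

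\section{Setting: Gradient and Recurrent Steps as Reasoning Modules}\label{sec:setting}

Let $\gX$ be an input space. Let $\gY\subseteq\R^d$ be a closed convex set containing $0$, with projection $\Pi$. A \emph{neural module} is a map $g:\gX\times\R^d\to\R^d$. The reasoning layer of depth $k$ computes
\begin{equation}\label{eq:layer}
y_0=0,\qquad y_{t+1}=\Pi\big(y_t-g(x,y_t)\big),\qquad f_g^k(x)=y_k .
\end{equation}

\paragraph{Problem setting.} Fix $\kappa\in[1,\infty]$. We consider two types of module.
\begin{itemize}
\item \emph{Energy modules:} $g(x,\cdot)=\nabla E(x,\cdot)$, where $E(x,\cdot)$ is convex, $1$-smooth and $(1/\kappa)$-strongly convex on $\R^d$. Then \eqref{eq:layer} is projected GD. An $L$-smooth, $\mu$-strongly convex energy with step size $1/L$ takes this form after division by $L$, with $\kappa=L/\mu$.
\item \emph{Recurrent modules:} the cell $y\mapsto y-g(x,y)$ is $(1-1/\kappa)$-Lipschitz. Every energy module is also a recurrent module.
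\end{itemize}
When $\kappa<\infty$ we allow $k=\infty$, meaning the limit of \eqref{eq:layer}. For an energy module this limit is the exact minimizer $\Opt_g(x)=\arg\min_{y\in\gY}E(x,y)$. Throughout,
\[
K=\min\{k,\kappa\}<\infty,\qquad
T=\begin{cases}\sqrt K&\text{for energy modules,}\\ K&\text{for recurrent modules.}\end{cases}
\]

For a class $\gG$ of modules of one type, the model class is $\gF_k=\{f_g^k:g\in\gG\}$. We measure complexity by the uniform entropy
\[
H(\gG,\gamma)=\sup_Q\,\log\mathcal N\big(\gamma,\gG,L_2(Q;\R^d)\big).
\]
The supremum is over finitely supported probability measures on $\gX\times\gY$, and covers use closed balls with arbitrary centers. We define $H(\gF_k,\varepsilon)$ in the same way, with $Q$ on $\gX$.

A loss $\ell$ is assumed $1$-Lipschitz in the prediction. An example is the loss $\|f(x)-y^*\|$ of \cite{chen}. The \emph{generalization gap} is $\E\sup_{f}(P\ell_f-P_n\ell_f)$, where $P_n$ is the empirical measure of $n$ i.i.d.\ samples from $P$. Suprema are assumed measurable. Constants $c,C>0$ are universal and may change from line to line.

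\section{Properties of Algorithms}\label{sec:prop}

The relevant property of a layer is how quickly some \emph{other} algorithm can reproduce its output from noisy evaluations of the module. That algorithm appears only in the analysis.

Fix $k<\infty$ and a finitely supported $Q$ on $\gX$. A \emph{solver} has a finite list of inputs $(x_i)_{i\in I}$ with weights $\nu_i>0$, $\sum_i\nu_i\le1$. These define the norm $\|u\|_\nu^2=\sum_i\nu_i\|u_i\|^2$ on $(\R^d)^I$. In round $s=0,\dots,N-1$ the solver uses the earlier answers to choose a query $u^s\in\gY^I$. It receives an answer $\hat g^s$, whose error is
\[
e_s=\hat g^s-g(u^s),\qquad\text{where } g(u):=(g(x_i,u_i))_{i\in I}.
\]
Finally it computes $\hat y\in L_2(Q;\R^d)$ from the answers. It has no other access to $g$.

We call the solver \emph{$(R,S)$-robust}, with $R\ge1$, if for every module $g$ and every sequence of answers there are numbers $V_s\ge0$ and vectors $w_s$ such that
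\begin{equation}\label{eq:robust}
V_{s+1}\le\Big(1-\frac1R\Big)V_s+\frac SR\ip{e_s}{w_s}_\nu+\frac{S^2}{R^2}\|e_s\|_\nu^2,\qquad
\|w_s\|_\nu^2\le V_s,\qquad \|\hat y-f_g^k\|_Q^2\le3V_N .
\end{equation}
Here $V_s$ and $w_s$ may depend only on $g$ and the answers before round $s$. We also require either that $V_0=0$, or that $N$ can be taken arbitrarily large with $V_0$ unchanged. Informally, the solver needs about $R$ rounds and amplifies a bias by about $S$.

\begin{lemma}[Robust solvers]\label{lem:solver}
For both types of module there is an $(R,S)$-robust solver with $T\le R\le CT$ and $S\le CK$. For recurrent modules, its inputs and weights are those of $Q$.
\end{lemma}

For a recurrent module the solver is the layer itself. For an energy module it is an accelerated method that updates all $k$ iterates in each round. The proof is in Appendix~\ref{app:solver}.

\section{Generalization Ability}\label{sec:gen}

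\paragraph{Main results.} For $a>0$, let $h_j=H(\gG,2^ja)$ and $J=\lfloor\log_4T\rfloor$, and define
\begin{equation}\label{eq:psi}
\Psi(a,T)=\Big(\sum_{j=0}^{J}2^j\sqrt{h_j}\Big)^2+T\sum_{j>J}h_j .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For every class $\gG$ of either type, every depth $1\le k\le\infty$ and every $a>0$,
\[
H(\gF_k,\,CKa)\le C\,\Psi(a,T).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix the type, $k$ and $\kappa$. Let $\gamma>0$, and let $m,t\ge1$ be integers with $t\le T/20$. There are a dimension $d\le Cmt^{10}$, a bounded set $\gY$, and modules $\gG=\{g_\theta:\theta\in\{\pm1\}^{mt}\}$ of that type on $\gX=\{1,\dots,mt\}$ such that:
\begin{enumerate}
\item[(i)] $H(\gG,\eta)=0$ for $\eta\ge\gamma$, and $H(\gG,\eta)\le C\big(m+\log(t\gamma/\eta)\big)$ for $\eta<\gamma$.
\item[(ii)] The last output coordinate shatters $\gX$. Precisely, for all $\theta$ and $x$,
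\[
\theta_x\,[f^k_{g_\theta}(x)]_d\ge\frac{K\gamma}{23\sqrt t},\qquad \|f^k_{g_\theta}(x)\|\le\frac{K\gamma}{\sqrt t}.
\]
\end{enumerate}
For energy modules with $k=\infty$, (ii) also holds for any layer $\Alg$ satisfying $\|\Alg_g(x)-\Opt_g(x)\|\le\frac18\|\Opt_g(x)\|$.
\end{theorem}

\begin{proof}[Proof sketch]
For the upper bound, we run the solver of Lemma~\ref{lem:solver} and answer each query with a short random code. The answers need bias at most $a$, but their standard deviation can be as large as $a\sqrt T$. So the cover at scale $2^ja$ is consulted in only a fraction of the rounds. The transcript determines the model to accuracy $CKa$, and its length is $O(\Psi)$.

For the lower bound, $\theta$ is a path in a tree of depth $t$ with $2^m$ children per node. A batch of queries reveals only one new edge beyond the deepest node of the path that it already points to. This keeps the entropy of the module near $m$. The layer walks the whole path and then reads any requested bit of $\theta$. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.
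\end{proof}

The precise form of \eqref{eq:law} follows. All corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Every entropy profile]\label{cor:profile}
Let $h:(0,\infty)\to\{0,1,2,\dots\}$ be nonincreasing and zero on $[G,\infty)$. Put $\psi(a)=\sup_{1\le t\le T}t\,h(a\sqrt t)$. If $H(\gG,\cdot)\le h$, then
\[
H(\gF_k,CKa)\le C\psi(a)\log^2(2+G/a).
\]
Conversely, let $T\ge20$ and $a>0$. Some class with $H(\gG,\eta)\le C\big(h(\eta)+\log(TG/\eta)\big)$ for $\eta<G$, and $H(\gG,G)=0$, has $H(\gF_k,cKa)\ge c\,\psi(a)$.
\end{corollary}

\paragraph{The price of depth.} Say that $\gG$ has \emph{dimension $p$ at scale $G$} if $H(\gG,\gamma)\le p\log_+(G/\gamma)$ for all $\gamma$. For example, suppose $\|g\|\le G_0$ on $\gX\times\gY$ and the maps $(x,y,i)\mapsto g_i(x,y)$ have pseudo-dimension $p_0\ge1$. Then this holds with $p=Cp_0$ and $G=CG_0\sqrt d$ \cite[Theorem 2.6.7]{vw}, whatever the size of the weights.

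\begin{corollary}[Finite-dimensional modules]\label{cor:param}
If $\gG$ has dimension $p$ at scale $G$, and all outputs have norm at most $M$, then the generalization gap is at most
\[
CM\sqrt{pT/n}\;\log(e+KG/M).
\]
Conversely, for $T\ge20$, $p\ge C$ and $G=M$, there is such a class with two properties.
\begin{enumerate}
\item[(a)] For the loss $\|f(x)-y^*\|$ and some distribution, the gap is at least $cM\min\{1,\sqrt{pT/n}\}$.
\item[(b)] For some $1$-Lipschitz loss, every learning rule has expected excess risk at least $cM\min\{1,\sqrt{pT/n}\}$ on some distribution. Even with noiseless labels, every rule needs $cpT$ samples to reach risk $cM$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Nonparametric modules]\label{cor:power}
If $H(\gG,\gamma)\le(B/\gamma)^\alpha$ for all $\gamma$, where $\alpha>0$ and $\alpha\ne2$, then
\[
H(\gF_k,\varepsilon)\le C_\alpha\,T^{(1-\alpha/2)_+}\,(KB/\varepsilon)^\alpha .
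\]
For $T\ge20$ and each sufficiently small $\varepsilon$, some such class attains this bound up to a factor depending only on $\alpha$. For $\alpha=2$ the upper bound is $C\log^2(2T)(KB/\varepsilon)^2$.
\end{corollary}

\paragraph{The choice of algorithm.} Let $\Alg$ be any layer with $\|\Alg_g(x)-\Opt_g(x)\|\le\Cvg\cdot\|\Opt_g(x)\|$ on energy modules, and let $M$ bound the minimizers. Its losses are uniformly within $M\Cvg$ of those of $\Opt$. By Corollary~\ref{cor:param}, its gap is therefore at most
\[
CM\kappa^{1/4}\sqrt{p/n}\,\log(e+\kappa G/M)+2M\Cvg .
\]
If $\Cvg\le1/8$, the last sentence of Theorem~\ref{thm:lower} shows that the lower bound (b) holds for $\Alg$ as well, with $T=\sqrt\kappa$. On $\R^d$, Nesterov's method has $\Cvg\le n^{-1/2}$ at depth $O(\sqrt\kappa\log(\kappa n))$ \cite{nesterov}. So acceleration, run to convergence, saves depth at no statistical cost. This holds even though Nesterov acceleration can be exponentially unstable on non-quadratic energies \cite{attia}.

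\paragraph{Standard Rademacher complexity analysis.} The analysis in \cite{chen} rests on the vector contraction inequality \cite{maurer}, which applies when the module is evaluated at fixed points. A version of it survives adaptive evaluation. Let
\[
\mathfrak G_n(\gG)=\sup_{z_1,\dots,z_n\in\gX\times\gY}\E\sup_{g\in\gG}\frac1n\sum_{i=1}^n\ip{\xi_i}{g(z_i)},
\]
where the $\xi_i$ are independent standard Gaussian vectors.

\begin{corollary}[Contraction inequality]\label{cor:contr}
For both types and all $k\le\infty$, the empirical Rademacher complexity of the loss class is at most $CK\log^2(en)\,\mathfrak G_n(\gG)$. In particular, for exact minimization of smooth $\mu$-strongly convex energies it is at most $C\mu^{-1}\log^2(en)\,\mathfrak G_n(\{\nabla E\})$, whatever the smoothness constant.
\end{corollary}

\paragraph{The role of the labels.} The noiseless labels in (b) reveal one coordinate of the output. Some restriction of this kind is needed. Suppose $k=\infty$, the labels are full solutions $y^*(x)$ of a member of the class, and the model fits them exactly. The residual $r_g(x)=\|y^*(x)-\Pi(y^*(x)-g(x,y^*(x)))\|$ then vanishes on the sample. By contraction, the loss is at most $\min\{2M,\kappa r_g\}$. These functions evaluate $g$ only at fixed points, so their entropy at scale $\varepsilon$ is at most $H(\gG,\varepsilon/\kappa)$. Dudley's bound gives expected risk at most $CM\sqrt{p\log(e+\kappa G/M)/n}$. Thus exact solutions remove the factor $T$, much as chain-of-thought supervision does in \cite{joshi,hanneke}.

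\section{Energy Layers Compared with RNN}\label{sec:rnn}

An RNN cell with contraction factor $\rho<1$, as studied in \cite{chen}, is a recurrent module with $\kappa=1/(1-\rho)$. Table~\ref{tab} compares it with an energy layer.

\begin{table}[h]
\centering
\caption{Worst-case behavior, with $K=\min\{k,\kappa\}$. The first row is tight up to one logarithm when $G=M$ and $n\ge pT$. The other rows are tight up to constants for small $\varepsilon$.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Module & Quantity & Energy layer & RNN layer\\
\midrule
dimension $p$ & gap & $MK^{1/4}\sqrt{p/n}$ & $MK^{1/2}\sqrt{p/n}$\\
entropy $(B/\gamma)^\alpha$, $\alpha<2$ & entropy & $K^{(2-\alpha)/4}(KB/\varepsilon)^\alpha$ & $K^{(2-\alpha)/2}(KB/\varepsilon)^\alpha$\\
entropy $(B/\gamma)^\alpha$, $\alpha>2$ & entropy & $(KB/\varepsilon)^\alpha$ & $(KB/\varepsilon)^\alpha$\\
\bottomrule
\end{tabular}
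\end{table}

Both layers contract at rate $1-1/\kappa$, and both amplify a uniform perturbation of the module by at most $K$. Convergence and stability therefore cannot explain the difference between the columns. The explanation is that a gradient field admits an accelerated solver, while a general contraction does not. GD benefits from the existence of that solver without running it.

\section{Conclusion and Discussion}

A reasoning layer multiplies the dimension of its module by the number of rounds needed to reproduce its output. For richer modules, \eqref{eq:law} interpolates between this rule and a contraction inequality governed by stability alone.

Each hard module in Theorem~\ref{thm:lower} has a single hidden layer, but its weights come from a tree-structured codebook. It is open whether a standard architecture with free weights attains the bound. It is also open to find the exact complexity of an accelerated layer stopped before convergence.

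\appendix

\section{Proof of Algorithm Properties}\label{app:solver}

We prove Lemma~\ref{lem:solver}. Unmarked norms are those of $L_2(Q;\R^d)$, and $y_t$ is the exact trajectory \eqref{eq:layer}. Maps are applied separately at each $x$.

\subsection{Recurrent modules}

Take $N=k$ and $\hat y_0=0$. In round $s$, query $\hat y_s$ and set $\hat y_{s+1}=\Pi(\hat y_s-\hat g^s)$. Output $\hat y_k$. Put $\Delta_s=\hat y_s-y_s$ and $v_s=(\hat y_s-g(\hat y_s))-(y_s-g(y_s))$. Then
\[
\|\Delta_{s+1}\|^2\le\|v_s\|^2-2\ip{e_s}{v_s}+\|e_s\|^2,\qquad \|v_s\|^2\le(1-1/\kappa)\|\Delta_s\|^2 .
\]
If $\kappa\le k$, then \eqref{eq:robust} holds with $R=\kappa$, $S=2R$, $V_s=\|\Delta_s\|^2$ and $w_s=-v_s$.

If $k<\kappa$, take $R=k+1$, $S=2R$ and $q=1-1/R$. Then \eqref{eq:robust} holds with $V_s=q^s\|\Delta_s\|^2$ and $w_s=-q^{s+1}v_s$, because $q^{-k}\le e<3$. In both cases $V_0=0$.

\subsection{Energy modules}

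\paragraph{The solver.} Let $\mu=1/(10\kappa)$ and $\chi=1-\mu\ge9/10$. The function $E_0=E-\frac\mu2\|y\|^2$ is convex and $1$-smooth, and $y_{t+1}=\Pi(\chi y_t-\nabla E_0(y_t))$. An answer for $g(u)$ gives an answer for $\nabla E_0(u)$ with the same error, by subtracting $\mu u$. Put
\[
K'=\min\{k,10\kappa\},\qquad \tau=\frac1{200\sqrt{K'}},\qquad \omega_t=\Big(\chi+\frac1{2K'}\Big)^{k-1-t}\quad(0\le t<k).
\]
We have $\sum_t\omega_t\le2K'$. Indeed, if $K'=10\kappa$ the base equals $1-1/(2K')$, and if $K'=k$ it is at most $1+1/(2k)$. The queries are trajectories $u=(u_t)_{t<k}$, with norm
\[
\|u\|_\nu^2=\frac1{2K'}\sum_{t<k}\omega_t\|u_t\|^2 .
\]
These weights have total mass at most one.

The solver keeps two trajectories $z,\bar z$ and an output $\hat y$, all initially zero. In each round it queries $u=(1-\tau)\bar z+\tau z$ and obtains $\nabla E_0(u_t)+e_t$ for all $t<k$. It sets $z'_0=0$ and
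\begin{align*}
z'_{t+1}&=\Pi\big(\chi z'_t-\nabla E_0(u_t)-e_t-2\tau(z'_t-z_t)\big)\qquad(0\le t<k),\\
\bar z'&=(1-\tau)\bar z+\tau z',\qquad\qquad \hat y'=(1-\tau/2)\hat y+(\tau/2)z'_k .
\end{align*}
Primes denote the next state. All queries lie in $\gY$ by convexity.

\paragraph{One time step.} Write
\[
\Delta_t=z_t-y_t,\qquad \Delta'_t=z'_t-y_t,\qquad r_t=z'_t-z_t,\qquad \delta_t=\nabla E_0(u_t)-\nabla E_0(y_t).
\]
Let $D_t(v)$ be the $Q$-average of $E_0(v)-E_0(y_t)-\ip{\nabla E_0(y_t)}{v-y_t}$. It is convex, $1$-smooth and nonnegative. It vanishes at $y_t$, and $\nabla D_t(u_t)=\delta_t$.

With $\xi_t=\delta_t+e_t+2\tau r_t$, we have $\|\Delta'_{t+1}\|^2\le\|\chi\Delta'_t-\xi_t\|^2\le\chi^{-1}\|\chi\Delta'_t-\xi_t\|^2$. Expand this, and use $\chi^{-1}\le10/9$ and $\|b+b'\|^2\le\frac98\|b\|^2+9\|b'\|^2$, to get
\begin{equation}\label{eq:a1}
\|\Delta'_{t+1}\|^2\le\chi\|\Delta'_t\|^2-2\ip{\xi_t}{\Delta'_t}+\tfrac54\|\delta_t\|^2+20\|e_t\|^2+80\tau^2\|r_t\|^2 .
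\end{equation}
We bound the three parts of the inner product, omitting the index $t$. Since $r=\Delta'-\Delta$,
\begin{align}
-4\tau\ip r{\Delta'}&=-2\tau\big(\|\Delta'\|^2-\|\Delta\|^2+\|r\|^2\big),\label{eq:a2}\\
-2\ip e{\Delta'}&\le-2\ip e\Delta+\tfrac\tau2\|r\|^2+\tfrac2\tau\|e\|^2.\label{eq:a3}
\end{align}
Next, $\bar z'-u=\tau r=(1-\tau)(\bar z-u)+\tau(y-u)+\tau\Delta'$. By smoothness,
\[
D(\bar z')\le(1-\tau)\big[D(u)+\ip\delta{\bar z-u}\big]+\tau\big[D(u)+\ip\delta{y-u}\big]+\tau\ip\delta{\Delta'}+\tfrac{\tau^2}2\|r\|^2 .
\]
The first bracket is at most $D(\bar z)$ by convexity. The second is at most $-\frac12\|\delta\|^2$, by the inequality $D(y)\ge D(u)+\ip{\nabla D(u)}{y-u}+\frac12\|\nabla D(y)-\nabla D(u)\|^2$ for smooth convex functions \cite[Theorem 2.1.5]{nesterov}. Hence
\begin{equation}\label{eq:a4}
-2\ip\delta{\Delta'}\le\tfrac2\tau\big[(1-\tau)D(\bar z)-D(\bar z')\big]-\|\delta\|^2+\tau\|r\|^2 .
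\end{equation}
Finally, $\|\delta\|\le\|\nabla D(\bar z')\|+\tau\|r\|$ and $\|\nabla D\|^2\le2D$. Therefore
\begin{equation}\label{eq:a5}
\tfrac14\|\delta\|^2\le D(\bar z')+\tfrac{\tau^2}2\|r\|^2 .
\end{equation}
Insert \eqref{eq:a2}--\eqref{eq:a5} into \eqref{eq:a1}. The coefficient of $\|r\|^2$ is $-\tau/2+80.5\tau^2\le0$, and $20+2/\tau\le3/\tau$. We obtain
\begin{multline}\label{eq:a6}
\|\Delta'_{t+1}\|^2-\chi\|\Delta'_t\|^2+2\tau\|\Delta'_t\|^2+\tfrac2\tau\big(1-\tfrac\tau2\big)D_t(\bar z'_t)\\
\le2\tau\|\Delta_t\|^2+\tfrac2\tau(1-\tau)D_t(\bar z_t)-2\ip{e_t}{\Delta_t}+\tfrac3\tau\|e_t\|^2 .
\end{multline}

\paragraph{Summing over time.} We have $\Delta'_0=0$, $\omega_{k-1}=1$ and $\omega_{t-1}-\chi\omega_t=\omega_t/(2K')$. So
\[
\sum_{t<k}\omega_t\big(\|\Delta'_{t+1}\|^2-\chi\|\Delta'_t\|^2\big)=\|\Delta'_k\|^2+\|\Delta'\|_\nu^2 .
\]
Multiply \eqref{eq:a6} by $\omega_t/(4K'\tau)$, sum over $t$, and use $1/(4K'\tau)\ge\tau$. With $\mathcal D(\bar z)=(2K'\tau^2)^{-1}\sum_t\omega_tD_t(\bar z_t)$, this gives
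\[
\tau\|\Delta'_k\|^2+(1+\tau)\|\Delta'\|_\nu^2+\big(1-\tfrac\tau2\big)\mathcal D(\bar z')
\le\|\Delta\|_\nu^2+(1-\tau)\mathcal D(\bar z)-\tfrac1\tau\ip e\Delta_\nu+\tfrac3{2\tau^2}\|e\|_\nu^2 .
\]
By convexity, $\|\hat y'-y_k\|^2\le(1-\frac\tau2)\|\hat y-y_k\|^2+\frac\tau2\|\Delta'_k\|^2$. Define
\[
V=(1+\tau)\|\Delta\|_\nu^2+\big(1-\tfrac\tau2\big)\mathcal D(\bar z)+\|\hat y-y_k\|^2 .
\]
Since $(1-\frac\tau2)(1+\tau)\ge1$ and $(1-\frac\tau2)^2\ge1-\tau$, we conclude that
\[
V'\le\big(1-\tfrac\tau2\big)V-\tfrac1\tau\ip e\Delta_\nu+\tfrac3{2\tau^2}\|e\|_\nu^2 .
\]
This is \eqref{eq:robust} with $R=2/\tau$, $S=R^2$ and $w=-\Delta/2$. The number of rounds is arbitrary, and $K\le K'\le10K$. \qed

\section{Generalization Ability: Upper Bound}\label{app:upper}

\begin{lemma}[From solvers to entropy]\label{lem:code}
Suppose there is an $(R,S)$-robust solver for $Q$ and $k$. Let $\Theta\subseteq\gG$ be a finite set whose models $f_g^k$ are pairwise more than $68Sa$ apart in $L_2(Q)$. Then $\log|\Theta|\le161\,\Psi(a,R)$.
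\end{lemma}

\begin{proof}
Assume $\Psi=\Psi(a,R)<\infty$, and here let $J=\lfloor\log_4R\rfloor$ and $A=\sum_{j\le J}2^j\sqrt{h_j}$. Each $h_j$ is either $0$ or at least $\log2$. So there is a first index $j^*$ with $h_{j^*}=0$. Choose the number of rounds $N$ so that $(1-\frac1{2R})^NV_0\le S^2a^2$ for all $g\in\Theta$.

\emph{The answers.} For each possible query $u$ and each $j\le j^*$, fix a minimal cover of $\{g(u):g\in\gG\}$ at radius $2^ja$ in $\|\cdot\|_\nu$. It has at most $e^{h_j}$ centers, because $\nu$ has mass at most one. Let $\pi_0$ be the level-$0$ center nearest to $g(u)$, and let $\pi_{j+1}$ be the level-$(j+1)$ center nearest to $\pi_j$. Break ties in a fixed order. By minimality, each level-$j$ center is within $2^ja$ of the covered set. Hence
\[
\|\pi_0-g(u)\|_\nu\le a,\qquad \|\pi_j-\pi_{j+1}\|_\nu\le3\cdot2^ja .
\]
The center $\pi_{j^*}$ depends only on $u$.

Index the rounds by their age $r=N-1-s$. For $j<j^*$, set
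\[
\rho_j=\begin{cases}2^jA/(R\sqrt{h_j})&j\le J,\\ 8^{j-J}&j>J,\end{cases}\qquad
q_{j,r}=\min\{1,\rho_je^{-r/(4R)}\}.
\]
Draw independent Bernoulli variables $b_{j,r}$ with means $q_{j,r}$. We call this array the \emph{seed}. Its law does not depend on $g$. In the round of age $r$, give the answer
\[
\hat g=\pi_{j^*}+\sum_{j<j^*}\frac{b_{j,r}}{q_{j,r}}(\pi_j-\pi_{j+1}).
\]

\emph{Accuracy.} Given the past, $\hat g$ has mean $\pi_0$. Its variance is
\[
\sigma_r^2\le9a^2e^{r/(4R)}\sum_{j<j^*}\frac{4^j}{\rho_j}\le9a^2e^{r/(4R)}(R+4^J)\le18a^2Re^{r/(4R)} .
\]
Take conditional expectations in \eqref{eq:robust}, and use $Sa\sqrt{V_s}\le(V_s+S^2a^2)/2$ and $R\ge1$:
\[
\E[V_{s+1}\mid\text{past}]\le\Big(1-\frac1{2R}\Big)V_s+\frac{3S^2a^2}{2R}+\frac{18S^2a^2}Re^{r/(4R)} .
\]
Since $\sum_{r\ge0}e^{-r/(4R)}\le5R$, we get $\E V_N\le(1+3+90)S^2a^2$. So $\E\|\hat y-f_g^k\|_Q^2\le(17Sa)^2$. By Markov's inequality, the error is at most $34Sa$ with probability at least $3/4$.

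\emph{Counting.} Let $j(r)$ be the least $j$ with $b_{j,r}=1$, or $j^*$ if there is none. Given the seed and the query, the answer is determined by $\pi_{j(r)}$. The query is determined by the earlier answers. So, for a fixed seed, the solver has at most $e^\Lambda$ different outputs as $g$ varies, where $\Lambda=\sum_rh_{j(r)}$.

For $j\le J+1$ with $j<j^*$, the expected number of rounds with $j(r)=j$ is at most $\sum_rq_{j,r}\le5R\rho_j$. For $J+2\le j<j^*$, the event $j(r)=j$ requires $q_{j-1,r}<1$, that is, $\rho_je^{-r/(4R)}<8$. The sum of $q_{j,r}$ over such $r$ is at most $40R$. Therefore
\[
\E\Lambda\le5A^2+40R\sum_{j>J}h_j\le40\Psi ,
\]
and $\Lambda\le160\Psi$ with probability at least $3/4$.

For each $g\in\Theta$, the accuracy and counting events both hold with probability at least $1/2$. Hence some seed with $\Lambda\le160\Psi$ gives error at most $34Sa$ for at least half of $\Theta$. By separation, these modules have distinct outputs. Thus $\log|\Theta|\le160\Psi+\log2$.

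If $\Psi>0$, then $\Psi\ge h_0\ge\log2$, and the lemma follows. If $\Psi=0$, the output is deterministic and the same for all $g$. It is within $17Sa$ of every $f_g^k$, so $|\Theta|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $h_j$ is nonincreasing, $T\le R\le CT$ implies $\Psi(a,R)\le C'\Psi(a,T)$. Indeed, the first sum in \eqref{eq:psi} gains boundedly many terms, each at most a constant times its last term, and the second part grows by a factor of at most $C$.

A maximal separated set is a cover. So Lemmas~\ref{lem:solver} and~\ref{lem:code} prove the theorem for $k<\infty$. For $k=\infty$, a finite strictly separated subset of $\gF_\infty$ remains strictly separated at all large finite depths, where $K=\kappa$. The same bound follows.
\end{proof}

\section{Generalization Ability: Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Put
\[
\delta=\frac1{48t^2},\qquad \beta=\frac1{\sqrt{8t}},\qquad \kappa'=\min\{\kappa,k/2\}\in[K/2,K].
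\]

\paragraph{The tree.} Split $\theta\in\{\pm1\}^{mt}$ into $t$ blocks of $m$ bits, and let $\theta|i$ denote the first $i$ blocks. The possible values of $\theta|i$ are the nodes at level $i$, for $1\le i\le t$.

Assign a unit vector $v\in\R^{d-1}$ to each node. Different levels use orthogonal subspaces, and distinct nodes at one level satisfy $|\ip v{v'}|\le\delta^2/2$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $O(mt\delta^{-4})$ coordinates per level. So $d\le Cmt^{10}$.

Write $w=(y,z)\in\R^{d-1}\times\R$, and let $\gY_0=\{\|y\|\le1,\ |z|\le\beta\}$. Let $W=W_\theta(x)$ be the matrix with the $t+1$ orthogonal columns
\[
(v_{\theta|1},0),\ \dots,\ (v_{\theta|t},0),\ (0,\beta\theta_x).
\]
Its operator norm is at most $1$.

\paragraph{The modules.} Define offsets $c_i=3\delta i$ for $i\le t$, and $c_{t+1}=3\delta(t+1)+\beta^2$. Choose a $(t+1)\times(t+1)$ matrix $A$ and a number $\rho$ as follows.
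\begin{itemize}
\item Energy type: $A=I$ and $\rho=\delta$.
\item Recurrent type: $(A\lambda)_i=\sum_{j\le i}\lambda_j$ and $\rho=1/(8t)$.
\end{itemize}
In both cases $\ip{A\lambda}\lambda\ge\frac12\|\lambda\|^2$ for all $\lambda$. So for each $b\in\R^{t+1}$, the strongly monotone variational inequality
\begin{equation}\label{eq:vi}
\ip{b+c+\rho A\lambda}{\lambda'-\lambda}\ge0\quad\text{for all $\lambda'$ in the probability simplex}
\end{equation}
has a unique solution $\lambda(b)$ in the simplex. Equivalently, $\lambda$ is supported on the indices that minimize the \emph{cost} $r_i=b_i+c_i+\rho(A\lambda)_i$. With $s=\kappa'\gamma$, set
\[
\Gamma_\theta(x,w)=-W\lambda(W^\top w),\qquad g_\theta(x,w)=\frac w{\kappa'}+\gamma\,\Gamma_\theta(x,w/s),\qquad \gY=s\gY_0 .
\]
Always $\|\Gamma_\theta\|\le1$ and $-\Gamma_\theta\in\gY_0$. After rescaling $w$ by $s$, the layer becomes
\begin{equation}\label{eq:iter}
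w\mapsto(1-1/\kappa')\,w-\Gamma_\theta(x,w)/\kappa' .
\end{equation}
This map preserves $\gY_0$, so the projection is inactive.

\paragraph{The modules have the required type.} In the energy case, let
\[
\Phi(b)=\max_\lambda\big\{-\ip{b+c}\lambda-\tfrac\rho2\|\lambda\|^2\big\},
\]
with $\lambda$ in the simplex. This function is convex and $(1/\rho)$-smooth, with gradient $-\lambda(b)$. Hence $g_\theta(x,\cdot)$ is the gradient of $\|w\|^2/(2\kappa')+\gamma s\,\Phi(W^\top w/s)$. This energy is $(1/\kappa')$-strongly convex. Its smoothness constant is at most $(1+48t^2)/\kappa'\le1$, since $\kappa'\ge200t^2$.

In the recurrent case, add the inequalities \eqref{eq:vi} for two points $w,\tilde w$. This gives
\[
\ip{\Gamma(w)-\Gamma(\tilde w)}{w-\tilde w}\ge\tfrac\rho2\|\lambda-\tilde\lambda\|^2\ge\tfrac\rho2\|\Gamma(w)-\Gamma(\tilde w)\|^2 .
\]
So $I-\eta\Gamma$ is nonexpansive for $0\le\eta\le\rho$. Since $\kappa'\ge10t$, we can take $\eta=1/(\kappa'-1)$.

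In both cases \eqref{eq:iter} is $(1-1/\kappa')$-Lipschitz, and $\kappa'\le\kappa$.

\paragraph{Proof of (ii).} The fixed point of \eqref{eq:iter} is $w^*=W\lambda$, where $\lambda=\lambda(b)$ and $b=W^\top w^*$. Thus $b_i=\lambda_i$ for $i\le t$, and $b_{t+1}=\beta^2\lambda_{t+1}$. Each of $\beta^2$, $3\delta(t+1)$ and $\rho$ is at most $1/(8t)$, so $r_{t+1}\le1/(2t)$.

If $i\le t$ and $\lambda_i>0$, then $\lambda_i\le r_i\le r_{t+1}\le1/(2t)$. It follows that $\lambda_{t+1}\ge1/2$, and that
\[
\theta_xz^*\ge\beta/2,\qquad \|w^*\|^2\le\frac1{4t}+\beta^2=3\beta^2 .
\]
Since $k\ge2\kappa'$, the $k$-th iterate is within $e^{-2}\|w^*\|$ of $w^*$. Any point $w=(y,z)$ within that distance satisfies $\theta_xz\ge\beta/4$ and $\|w\|\le2\beta$, because $\sqrt3e^{-2}<1/4$. Multiplying by $s\in[K\gamma/2,K\gamma]$ proves (ii). The claim about $\Alg$ follows too, because $1/8<e^{-2}$.

We record one symmetry. In the coordinates $(\ip{v_{\theta|1}}y,\dots,\ip{v_{\theta|t}}y,\theta_xz)$, the iteration does not depend on $\theta$ or $x$. So $\theta_xz_k$ and $\|y_k\|$ do not depend on them either.

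\paragraph{Proof of (i).} The term $w/\kappa'$ is common to all modules, so it suffices to cover $\{\Gamma_\theta\}$ on $\gX\times\gY_0$. As $\|\Gamma_\theta\|\le1$, we have $H(\gG,\gamma)=0$.

Call a node \emph{active} at $w=(y,z)\in\gY_0$ if its vector satisfies $|\ip vy|>\delta$. If $n_0$ nodes are active, then for suitable signs
\[
(n_0\delta)^2\le\Big\|\sum\pm v\Big\|^2\le n_0+n_0^2\delta^2/2 .
\]
So at most $2/\delta^2$ nodes are active at any one point.

Suppose that $0\le j<t$ and that none of $\theta|(j+1),\dots,\theta|t$ is active at $w$. Let $b=W^\top w$. For every $i>j+1$,
\[
b_i+c_i\ge3\delta(j+2)-\delta\ge b_{j+1}+c_{j+1}+\delta .
\]
For $i=t+1$ this uses $b_{t+1}\ge-\beta^2$. If $\lambda_i>0$ for such an $i$, then $\rho\big((A\lambda)_i-(A\lambda)_{j+1}\big)>-\delta$ for both types. This gives $r_i>r_{j+1}$, a contradiction.

Hence $\lambda$ is supported on the first $j+1$ indices. It is therefore the unique solution of \eqref{eq:vi} on that face of the simplex, which involves only $b_1,\dots,b_{j+1}$. So $\Gamma_\theta(x,w)$ is determined by $w$ and $\theta|(j+1)$.

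Now fix $n$ points of $\gX\times\gY_0$. Encode $\theta$ by its deepest prefix that is active at one of these points (possibly the empty prefix), together with its next block if there is one. By the previous paragraph, this code determines $\Gamma_\theta$ at all $n$ points. So the class has at most
\begin{equation}\label{eq:count}
(1+2n/\delta^2)\,2^m
\end{equation}
distinct restrictions to any $n$ points.

Suppose $N\ge2$ of the maps $\Gamma_\theta$ are pairwise more than $\zeta=\eta/\gamma<1$ apart in $L_2(Q)$. Any two of them differ with $Q$-probability at least $\zeta^2/4$. By a union bound, $n=\lceil8\zeta^{-2}\log N\rceil$ independent points from $Q$ distinguish all pairs with positive probability. So $N$ is at most \eqref{eq:count}, which gives
\[
\log N\le m+\log\log N+C\log(2t/\zeta).
\]
Since $\log\log N\le\frac12\log N$, we get $\log N\le C(m+\log(t/\zeta))$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

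We use three standard facts.
\begin{itemize}
\item \emph{Dudley's bound} \cite{lt,bft}. The generalization gap is at most twice the expected empirical Rademacher complexity of the loss class. For a $1$-Lipschitz loss, that complexity is at most $4\varepsilon_0+12n^{-1/2}\int_{\varepsilon_0}^\infty\sqrt{\log\mathcal N(\varepsilon,\gF_k,L_2(P_n))}\,d\varepsilon$, for any $\varepsilon_0\ge0$.
\item \emph{Sudakov's inequality} \cite{lt}. For a subset $U$ of Euclidean space and a standard Gaussian vector $\xi$, we have $\eta\sqrt{\log\mathcal N(\eta,U)}\le C\,\E\sup_{u\in U}\ip\xi u$.
\item \emph{Agnostic classification} \cite[Chapter 5]{ab}. For the class of all labelings of $N\ge2$ points, every learning rule, possibly randomized, has expected excess error at least $c\min\{1,\sqrt{N/n}\}$ on some distribution.
\end{itemize}
We also note that shattering $N$ points with margin $\varepsilon$, as in Theorem~\ref{thm:lower}(ii), implies
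\begin{equation}\label{eq:shatter}
H(\gF_k,\varepsilon/2)\ge N/8 .
\end{equation}
Indeed, under the uniform measure, two models in one ball of radius $\varepsilon/2$ have parameters $\theta$ at Hamming distance at most $N/4$. By Hoeffding's inequality, one ball then contains at most $2^Ne^{-N/8}$ of the $2^N$ models.

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
At most $1+\log_2(1+G/a)$ of the $h_j$ are nonzero. For $j\le J$ we have $4^jh_j\le\psi(a)$. For $j>J$ we have $Th_j\le Th(a\sqrt T)\le\psi(a)$. Theorem~\ref{thm:upper} now gives the upper bound.

For the converse, assume $\psi(a)>0$, and pick $t_0\in[1,T]$ with $t_0h(a\sqrt{t_0})\ge\psi(a)/2$. Apply Theorem~\ref{thm:lower} with $\gamma=a\sqrt{t_0}<G$, $m=h(\gamma)$ and $t=\max\{1,\lfloor t_0/20\rfloor\}$. The margin is at least $Ka/23$, and $mt\ge\psi(a)/80$. Conclude by \eqref{eq:shatter}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
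All $h_j$ are at most $p\log_+(G/a)$, and they vanish once $2^ja\ge G$. So $\Psi(a,T)\le CpT\log^2(e+G/a)$. Apply Theorem~\ref{thm:upper} and Dudley's bound on $(0,M]$.

For the converse, let $C_0$ be the constant in Theorem~\ref{thm:lower}(i). Take
\[
t=\lfloor T/20\rfloor,\qquad \gamma=M\sqrt t/K,\qquad m=\lfloor p/C_0\rfloor-3 .
\]
Since $K\ge20t$, every $\eta<\gamma$ satisfies $\log(M/\eta)\ge\log(20\sqrt t)$. Hence
\[
H(\gG,\eta)\le C_0(m+3)\log(M/\eta)\le p\log(M/\eta).
\]
The outputs have norm at most $M$. They shatter $N=mt\ge cpT$ points with margin $\varepsilon=M/23$, and $N\ge2$ when $p$ is large enough.

(a) Let $x$ be uniform on $\gX$. By the symmetry noted in Appendix~\ref{app:lower}, the last coordinate equals $\theta_x\varepsilon'$ for a fixed $\varepsilon'\ge\varepsilon$, and the remaining coordinates have a fixed norm. Use the constant label $y^*=(0,\varepsilon')\in\gY$.

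The loss then takes one of two values, according to $\theta_x$. Both values are at most $2M$, and their squares differ by $4\varepsilon'^2$. So they differ by some $\Delta\ge\varepsilon^2/M$. Therefore
\[
\E\sup_\theta(P\ell_\theta-P_n\ell_\theta)=\frac\Delta2\sum_x\E|P(x)-P_n(x)|\ge cM\min\{1,\sqrt{N/n}\},
\]
by the usual estimate for the mean absolute deviation of a binomial variable.

(b) Use labels $b\in\{\pm\varepsilon\}$ and the loss $|\mathrm{clip}(f_d(x))-b|$, where $\mathrm{clip}$ projects onto $[-\varepsilon,\varepsilon]$. For any predictor, this is $2\varepsilon$ times the error of a randomized classifier. The class realizes every labeling of $\gX$, so the third fact gives the excess risk bound.

For noiseless labels, let $x$ and $\theta$ be uniform. If $n\le N/2$, the unseen inputs have mass at least $1/2$ and their labels are independent of the sample. The expected risk is then at least $\varepsilon/2$.
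\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Substitute $h_j\le(B/a)^\alpha2^{-j\alpha}$ into \eqref{eq:psi} and sum the resulting geometric series. This gives the upper bounds.

For the converse, take $t=\lfloor T/20\rfloor$ if $\alpha<2$, and $t=1$ if $\alpha>2$. Put $\gamma=46\varepsilon\sqrt t/K$, $h=(B/\gamma)^\alpha$ and $m=\lfloor h/(2C_0)\rfloor$. For small $\varepsilon$ we have $m\ge1$, $C_0\log t\le h/2$ and $C_0\le\alpha h$. Then, for $\eta<\gamma$,
\[
C_0\big(m+\log(t\gamma/\eta)\big)\le h\big(1+\alpha\log(\gamma/\eta)\big)\le(B/\eta)^\alpha .
\]
The margin is at least $2\varepsilon$. By \eqref{eq:shatter}, $H(\gF_k,\varepsilon)\ge mt/8\ge c_\alpha t^{1-\alpha/2}(KB/\varepsilon)^\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:contr}]
Treat the modules as recurrent and take $Q=P_n$. The solver then queries only $n$ equally weighted points. So the proof of Theorem~\ref{thm:upper} remains valid when the supremum defining $h_j$ is restricted to $n$-point empirical measures.

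For these measures, Sudakov's inequality gives $2^ja\sqrt{h_j}\le B:=C\sqrt n\,\mathfrak G_n(\gG)$. In particular $h_j=0$ once $2^ja>2B$. Since $T<4^j$ for $j>J$,
\[
\sqrt{\Psi(a,T)}\le\sum_j2^j\sqrt{h_j}\le\frac{CB}a\log_+\frac{4B}a .
\]
Hence $\sqrt{\log\mathcal N(\varepsilon,\gF_k,L_2(P_n))}\le(CKB/\varepsilon)\log_+(CKB/\varepsilon)$. Dudley's bound with $\varepsilon_0=KB/\sqrt n$ gives the first claim. The second follows by taking $g=\nabla E/L$ and $K=L/\mu$.
\end{proof}

\end{document}
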